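\documentclass[10pt,twocolumn]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}

\title{\bf On the threshold theorem for SIR epidemic models with feedback:
a proof by level comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the SIR epidemic model with a state-dependent contact rate.
Alutto, Como, and Fagnani proved that, when this rate is continuously
differentiable and nondecreasing in the fraction of susceptible individuals,
the infection curve is monotone if the initial reproduction number is below
one and has a single peak if it is above one. First, we derive this theorem
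from one observation: whenever the curve returns to a level it has visited
before, its slope is no larger than it was. The contact rate is never
differentiated, and for a given solution it need not even be continuous.
Then, we apply the same observation to Filippov solutions, for bounded contact
rates that depend only on the infected fraction and have finitely many
discontinuities. This also shortens the proof of the same authors' theorem on
sliding motions under a single lockdown threshold, whose statement needs small
corrections.
\end{abstract}

\section{Introduction}\label{sec:1}
The COVID-19 pandemic has drawn attention to the way in which an epidemic is
shaped by the reactions it provokes. The usual starting point is the SIR model
of Kermack and McKendrick \cite{KM}, which splits a closed population into
susceptible, infected, and recovered individuals. Its behavior is decided by
the initial reproduction number. Below one, the infection fades from the start.
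Above one, it climbs to a single peak and then fades.

Voluntary distancing and lockdown policies lead one to replace the constant
contact rate of that model by a function of the state. Rates depending on the
infected fraction $y$ go back to \cite{CS}; see, e.g., \cite{Franco,FKW} for
more recent studies. Alutto, Como, and Fagnani \cite{ACF} consider a rate
$f(x,y)$ that also depends on the susceptible fraction $x$. Their main result,
\cite[Theorem~1]{ACF}, is that the dichotomy survives if $f$ is of class
$\mc C^1$ and $\partial f/\partial x\ge0$. By a separate analysis,
\cite[Theorem~2]{ACF} describes the solutions when the rate drops abruptly at
a given infection level.

The proofs of the dichotomy that we know of rest on a second-order
computation. In \cite{ACF}, the reproduction number $R$ is differentiated along
the solution, and $\dot R$ is found to be negative when $R=1$. An argument by
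contradiction at a first crossing time then shows that the region $R<1$ is
invariant. The most concise version we are aware of is
\cite[Proposition~3.1]{ACCFP}, which follows the same route for positive
$\mc C^1$ rates with $\partial(xf)/\partial x>0$. For a specific rate, the
equivalent fact that $\ddot y<0$ whenever $\dot y=0$ is
\cite[Proposition~2]{FKW}. This route needs derivatives of $f$ and a strict
sign, and it is noted in \cite{ACF} that it breaks down for discontinuous
rates.

Our contribution is two-fold. First, in Section~\ref{sec:2}, we prove
\cite[Theorem~1]{ACF} with neither the computation of $\dot R$ nor the
invariance argument. We start from a maximum point of $y$ and compare slopes at
times when $y$ takes the same value, so that the dependence of $f$ on $y$ plays
no role. The proof applies to every solution as soon as $f$ is bounded and
nonnegative and $xf(x,y)$ is nondecreasing in $x$. Second, in
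Section~\ref{sec:3}, the same comparison shows that $y$ is unimodal, possibly
with plateaus, for bounded nonnegative rates $f(y)$ with finitely many
discontinuities. The proof of \cite[Theorem~2]{ACF} then reduces to locating
the maximum of $y$. The corrections to that statement are listed in
Remark~\ref{rem:corr}.

The idea of comparing slopes at equal values is borrowed from the textbook
proof that solutions of a scalar autonomous ODE are monotone.
Proposition~\ref{prop:level} below is a one-sided form of that argument, and
may well be folklore as a fact of calculus.

\section{SIR model with a state-dependent contact rate}\label{sec:2}
Given a recovery rate $\gamma>0$ and a contact rate $f:\R^2\to\R_+$, the model
reads
\begin{equation}\label{eq:sir}
\begin{cases}
\dot x=-xyf(x,y)\\
\dot y=xyf(x,y)-\gamma y\\
\dot z=\gamma y\,.
\end{cases}
\end{equation}
In this section, a solution is a differentiable curve that satisfies
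\eqref{eq:sir} for all $t\ge0$ and lies in the simplex
$$\mc S=\{(x,y,z)\in\R_+^3:\ x+y+z=1\}\,.$$
Derivatives at $t=0$ are taken from the right. If $f$ is of class $\mc C^1$,
exactly one solution starts at each point of $\mc S$. Indeed, the unique local
solution preserves $x+y+z$ and the signs of $x$ and $y$, and has $\dot z\ge0$,
so it stays in the compact set $\mc S$ and is global.

We always take $f$ to be bounded on $\mc S$. Then $|\dot y|\le Cy$ for some
constant $C$, so $y$ is either identically zero or always positive. Moreover,
as in \cite{ACF},
\begin{equation}\label{eq:basic}
x\text{ is nonincreasing},\qquad \lim_{t\to\infty}y(t)=0\,.
\end{equation}
In fact, $y=1-x-z$ has a limit because $x$ and $z$ are monotone and bounded,
and the limit is zero because $\gamma\int_0^\infty y\le1$. The reproduction
number is
$$R(t)=x(t)f(x(t),y(t))/\gamma\,,$$
so that $\dot y=\gamma y(R-1)$.

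Our only tool is the following fact about real functions.

\begin{proposition}\label{prop:level}
Let $y:[0,\infty)\to\R$ be continuous, with a global maximum at $t^*$. Assume
that $\dot y$ exists and is nonincreasing on a level set
$T=\{t:\,y(t)=\ell\}$. Then, for $t\in T$,
$$\dot y(t)\ge0\ \text{ if }t<t^*,\qquad \dot y(t)\le0\ \text{ if }t\ge t^*.$$
\end{proposition}

\begin{proof}
If $t\ge t^*$, let $s$ be the first point of $T$ in $[t^*,t]$. Either $s=t^*$
or $y>\ell$ on $[t^*,s)$. In both cases $\dot y(s)\le0$, and so
$\dot y(t)\le\dot y(s)\le0$.

If $t<t^*$, let $s$ be the last point of $T$ in $[t,t^*]$. Either $s=t^*>0$ or
$y>\ell$ on $(s,t^*]$, and so $\dot y(t)\ge\dot y(s)\ge0$.
\end{proof}

The threshold theorem follows at once.

\begin{theorem}\label{thm:main}
Assume that $f\ge0$ is bounded on $\mc S$ and that $xf(x,y)$ is nondecreasing
in $x$ on $\mc S$. Every solution of \eqref{eq:sir} has the following
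properties.
\begin{enumerate}
\item[(i)] If $R(0)<1$, then $y$ is nonincreasing and tends to $0$.
\item[(ii)] If $R(0)>1$ and $y(0)>0$, then, for some $t^*>0$, the function $y$
is nondecreasing on $[0,t^*]$, is nonincreasing on $[t^*,\infty)$, and tends
to $0$.
\end{enumerate}
The monotonicity is strict if $y(0)>0$ and, for each $\ell\in(0,1]$, the
equation $xf(x,\ell)=\gamma$ has at most one root $x\in[0,1-\ell]$.
\end{theorem}

\begin{proof}
We may assume that $y(0)>0$, as otherwise $y\equiv0$. Since $y\to0$, it has a
global maximum at some $t^*$. On each level set $\{y=\ell\}$, the slope
$$\dot y(t)=\ell\,\bigl(x(t)f(x(t),\ell)-\gamma\bigr)$$
is nonincreasing in $t$, because $x(t)$ is. By Proposition~\ref{prop:level},
$\dot y\ge0$ on $[0,t^*)$ and $\dot y\le0$ on $[t^*,\infty)$. As $\dot y(0)$
has the sign of $R(0)-1$, we get $t^*=0$ in case (i) and $t^*>0$ in case (ii).

For the last claim, on an interval where $y$ equals a constant $\ell>0$ we
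have $xf(x,\ell)=\gamma$ and $\dot x=-\gamma\ell<0$, which gives more than one
root.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{ACF}, with strict
monotonicity whenever $y(0)>0$. Indeed, a nonnegative $\mc C^1$ rate with
$\partial f/\partial x\ge0$ on $\mc S$ is bounded there, and $xf(x,\ell)$ is
nondecreasing in $x$ and strictly increasing wherever it is positive.

\begin{remark}
The invariance of the region $R<1$ was not needed, but it can be recovered
afterwards, again without differentiating $f$. Suppose that all the hypotheses
of Theorem~\ref{thm:main} hold, including those for strictness, and that
$g(x,y)=y(xf(x,y)-\gamma)$ is $L$-Lipschitz in $y$ on $\mc S$. Let
$R(\tau)=1$, so that $g(x(\tau),y(\tau))=0$. For $t$ strictly between $\tau$
and $t^*$ we have $y(\tau)\le y(t)\le1-x(t)$. By monotonicity in $x$, the
numbers $g(x(t),y(\tau))$ and $\dot y(t)$ have weakly opposite signs. Hence
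\begin{align*}
|\dot y(t)|&\le|g(x(t),y(t))-g(x(t),y(\tau))|\\
&\le L\,|y(t)-y(\tau)|\,.
\end{align*}
By Gronwall's inequality, $y$ is constant between $\tau$ and $t^*$, so
$\tau=t^*$. Thus $R(t)<1$ for all $t>t^*$, and $R(0)=1$ implies $t^*=0$. This
yields \cite[Proposition~1]{ACF}, as well as the borderline case $R(0)=1$
included in \cite[Proposition~3.1]{ACCFP}.
\end{remark}

\begin{remark}\label{rem:classical}
For later use, we record the classical formulas for a constant rate
$f=\beta>0$, which we call the $\beta$-SIR model. With $\rho=\gamma/\beta$, the
quantity $x+y-\rho\ln x$ has zero derivative. The solution starting at
$(1-\epsilon,\epsilon,0)$, with $0<\epsilon<1-\rho$, therefore satisfies
$y=\varphi(x)$, where
$$\varphi(x)=1-x+\rho\ln\frac{x}{1-\epsilon}\,.$$
The function $\varphi$ is strictly decreasing on $[\rho,1-\epsilon]$. By
Theorem~\ref{thm:main}, $y$ rises strictly from $\epsilon$ to its peak. There
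$\dot y=0$, so that $x=\rho$ and $y$ equals
$$M(\epsilon,\rho)=1-\rho+\rho\ln\frac{\rho}{1-\epsilon}\,.$$
\end{remark}

\section{SIR model with a switching contact rate}\label{sec:3}
Let now $f=f(y)\ge0$ be bounded, and continuous outside a finite set $K$.
Solutions are understood in the sense of Filippov \cite{Filippov}; they exist
locally because the vector field is measurable and locally bounded. All we use
is that they are locally absolutely continuous and satisfy, for almost every
$t$,
\begin{equation}\label{eq:fil}
\dot x=-bxy\,,\quad \dot y=(bx-\gamma)y\,,\quad \dot z=\gamma y\,,
\end{equation}
where $\inf f\le b(t)\le\sup f$, and $b(t)=f(y(t))$ if $y(t)\notin K$. Since
$b$ is bounded, the signs of $x$ and $y$ are preserved. As before, solutions
starting in $\mc S$ remain there, are global, and satisfy \eqref{eq:basic}.

Proposition~\ref{prop:level} deals with one level at a time, so the levels in
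$K$ can simply be skipped.

\begin{proposition}\label{prop:fil}
Let $f=f(y)\ge0$ be bounded, and continuous outside a finite set $K$. Consider
a Filippov solution of \eqref{eq:sir} in $\mc S$, and let $t^*$ be a global
maximum point of $y$. Then $y$ is nondecreasing on $[0,t^*]$ and nonincreasing
on $[t^*,\infty)$.
\end{proposition}

\begin{proof}
The solution is classical on the open set of times where $y\notin K$. Hence
Proposition~\ref{prop:level} applies to each level $\ell\notin K$, as in the
proof of Theorem~\ref{thm:main}. On the finitely many remaining level sets,
$\dot y=0$ almost everywhere. Integrating $\dot y$ gives the claim.
\end{proof}

We now turn to the lockdown rule of \cite{ACF},
\begin{equation}\label{eq:lock}
f(y)=\begin{cases}\beta&\text{if }y<k\\ \bar\beta&\text{if }y\ge k\,,\end{cases}
\qquad 0<\bar\beta<\beta\,.
\end{equation}
We keep the notation of Remark~\ref{rem:classical} and put
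$$\bar\rho=\gamma/\bar\beta\,,\qquad
m=\varphi\bigl(\min\{\bar\rho,1-\epsilon\}\bigr)\,,$$
so that $\epsilon\le m<M(\epsilon,\rho)$. For
$\epsilon\le k<M(\epsilon,\rho)$, let $x_k$ be the only point of
$(\rho,1-\epsilon]$ with $\varphi(x_k)=k$, that is,
\begin{equation}\label{eq:xk}
x_k+k=1+\rho\ln\frac{x_k}{1-\epsilon}\,.
\end{equation}

\begin{theorem}\label{thm:lock}
Let $f$ be given by \eqref{eq:lock} and let $0<\epsilon<1-\rho$. Every Filippov
solution of \eqref{eq:sir} starting at $(1-\epsilon,\epsilon,0)$ satisfies
$y\to0$ and behaves as follows.
\begin{enumerate}
\item[(a)] If $k>M(\epsilon,\rho)$, it is the $\beta$-SIR solution, and
$\max y=M(\epsilon,\rho)<k$.
\item[(b)] If $m<k<M(\epsilon,\rho)$, there are times $0<t^*<t^{**}$ such that
$y$ is strictly increasing on $[0,t^*]$, equal to $k$ on $[t^*,t^{**}]$, and
strictly decreasing on $[t^{**},\infty)$.
\item[(c)] If $\epsilon\le k\le m$ and $\bar\rho<1-\epsilon$, there is $t^*>0$
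such that $y$ is strictly increasing on $[0,t^*]$ and nonincreasing on
$[t^*,\infty)$. Moreover,
\begin{equation}\label{eq:peak}
\max y=M(\epsilon,\bar\rho)+(\bar\rho-\rho)\ln\frac{1-\epsilon}{x_k}\,.
\end{equation}
\item[(d)] If $\epsilon\le k\le m$ and $\bar\rho\ge1-\epsilon$, then
$k=\epsilon$ and the conclusion of (b) holds with $t^*=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Until $y$ first equals $k$, the solution is the one of
Remark~\ref{rem:classical}. This proves (a). In the other cases, $y$ first
equals $k$ at a time $\tau$ with $x(\tau)=x_k$, and $\tau>0$ if and only if
$k>\epsilon$. Note that $x$ is strictly decreasing, by \eqref{eq:fil}.

In cases (b) and (d) we have $\rho<x_k\le\bar\rho$, and we take $t^*=\tau$.
After $t^*$ we have $x<\bar\rho$, so $\dot y<0$ wherever $y>k$. Thus $y$ cannot
rise above $k$. As long as $x>\rho$, we have $\dot y>0$ wherever $y<k$, so $y$
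cannot fall below $k$ either. Hence $y=k$ and $\dot x=-\gamma k$ until
$x=\rho$, which happens at
$$t^{**}=t^*+\frac{x_k-\rho}{\gamma k}\,.$$
Afterwards, $\dot y\le(\beta x-\gamma)y<0$ almost everywhere.

In case (c) we have $x_k\ge\bar\rho$. As long as $x>\bar\rho$, we have
$\dot y\ge(\bar\beta x-\gamma)y>0$ almost everywhere. Since $y\to0$, the value
$x=\bar\rho$ is reached at a finite time $t^*$, with $t^*>0$ and $t^*\ge\tau$.
Afterwards $\dot y<0$ wherever $y>k$, so $y$ never exceeds $y(t^*)\ge k$. Thus
$t^*$ is a global maximum point, and $y$ is nonincreasing on $[t^*,\infty)$ by
Proposition~\ref{prop:fil}. Finally, $y>k$ on $(\tau,t^*]$, so
$x+y-\bar\rho\ln x$ is constant on $[\tau,t^*]$ and
$$y(t^*)=x_k+k-\bar\rho+\bar\rho\ln\frac{\bar\rho}{x_k}\,.$$
Substituting \eqref{eq:xk} gives \eqref{eq:peak}.
\end{proof}

\begin{remark}\label{rem:corr}
Theorem~\ref{thm:lock} is \cite[Theorem~2]{ACF}, and the division into cases
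according to the position of $x_k$ comes from there. What
Proposition~\ref{prop:fil} saves is the study of the descent in case (c), where
the solution may either cross the line $y=k$ or slide along it.

The statement differs from the arXiv version of \cite{ACF} in three points.
The limit in (b) is taken as $t\to\infty$ rather than $t\to0$. The logarithms
in the equation for $x_k$ appear there with the opposite sign. Lastly, case (d)
with $\bar\rho>1-\epsilon$ is included there in (c). The monotonicity claims of
(c) do hold in that case, in the weak sense, with $t^{**}$ in place of $t^*$.
Formula \eqref{eq:peak}, however, does not. The true maximum is $\epsilon$,
while the formula gives
$$M(\epsilon,\bar\rho)=\epsilon+\bar\rho\,(u-1-\ln u)>\epsilon\,,$$
where $u=(1-\epsilon)/\bar\rho<1$.
\end{remark}

\section{Conclusion}
We have obtained the threshold theorem of \cite{ACF} from the fact that, when
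$xf(x,y)$ is nondecreasing in $x$, the slope of the infection curve at a fixed
level cannot increase with time. No derivative of the contact rate is involved.
For this reason, one argument covers both the smooth model and bounded rates
$f(y)$ with finitely many discontinuities. The network models simulated in
\cite{ACF} are not covered, since there the slope at one node also depends on
the infection levels at the other nodes.

\end{document}
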